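# Sharp Complexity of Variance Reduction under an Arbitrary Kurdyka–Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the sample complexity of stochastic optimization under average smoothness and a Kurdyka–Łojasiewicz (KŁ) inequality $\|\nabla f\|\ge\phi(f-f^*)$. The function $\phi$ need not be a power, convex or monotone. The upper bound holds for every continuous positive $\phi$ and is attained by one method that does not know $\phi$. The lower bound holds for all randomized algorithms, under an analogue of a large condition number. In general the answer is not an integral: it also depends on how the flat levels of $f$ are spaced. For $\alpha$-PŁ objectives, it replaces the bound of PAGER by one that is optimal in the accuracy, variance, smoothness and PŁ constants. Up to logarithms, we extend the characterization to noise with a concave modulus of continuity. In particular, the rate $\epsilon^{-2/\alpha}$ survives for $\beta$-Hölder noise if and only if $\beta\ge1-\alpha/2$.

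## 1 Introduction

Gradient domination is one of the few structural properties that make global nonconvex optimization tractable. We consider the problem
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_\xi[f_\xi(x)] \tag{1}$$
under the KŁ inequality $\|\nabla f(x)\|\ge\phi(f(x)-f^*)$. The choice $\phi(t)=\sqrt{2\mu}\,t^{1/\alpha}$ gives the $\alpha$-PŁ condition. We ask how many stochastic gradients are needed to reach $f(x)-f^*\le\epsilon$ when the noise varies smoothly with $x$, so that variance reduction is possible.

### 1.1 Related Works and Open Questions

**Variance reduction.** Fatkhullin, Etesami, He and Kiyavash [1, Theorem 2] introduced PAGER. For $\alpha\in[1,2)$ it has sample complexity $\mathcal O((\sigma^2/\mu+\kappa^2)\epsilon^{-2/\alpha})$. Here $\sigma^2$ is the variance, $\mathcal L$ is the average smoothness constant and $\kappa=\mathcal L/\mu$. Masiha et al. [2] showed, in a local setting, that the exponent $2/\alpha$ is optimal. Their lower bound does not involve $\kappa$.

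**Lower bounds.** Arjevani et al. [3] settled the complexity of finding stationary points, with and without average smoothness. Under gradient domination, sharp bounds are known for exact gradients and $\alpha=2$ [4], for bounded variance and $\alpha\in[1,2]$ [5], and for heavy-tailed noise and $\alpha=2$ [6]. These three works treat power functions and do not assume average smoothness.

> *What is the exact complexity of variance reduction for a given KŁ function?*

**Adaptivity and weaker assumptions.** The schedule of PAGER is built from $\alpha$ and $\mu$. Some variance-reduced methods adapt to the PŁ constant [7] or choose batch sizes from past gradients [8]. Their global guarantees concern $\alpha=2$. All of these methods require the noise to be Lipschitz in mean square.

> *Can the optimal complexity be reached without knowing $\phi$, and how much regularity of the noise is needed?*

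### 1.2 Contributions

- We define an explicit quantity $\mathsf N$ and give a method, VRM, with sample complexity $\mathcal O(\mathsf N)$ for every $\phi$ (Theorem 1). No logarithmic factor is lost.
- We prove a matching lower bound, even for algorithms that reuse samples and observe sample values (Theorem 2).
- For $\alpha$-PŁ objectives we obtain the optimal bound in expectation (Corollary 1).
- We weaken average smoothness to a concave modulus of continuity and find the exact Hölder threshold for PAGER's rate (Theorem 3 and Corollary 2).

**Table 1.** Sample complexity for $\alpha\in[1,2)$, $L=\mathcal L$ and small $\epsilon$.

| Result | Bound |
|---|---|
| PAGER [1] | $\mathcal O\big((\frac{\sigma^2}{\mu}+\kappa^2)\epsilon^{-2/\alpha}\big)$ |
| Lower bound [2] | $\Omega\big(\frac{\sigma^2}{\mu}\epsilon^{-2/\alpha}\big)$ |
| This paper | $\Theta\big(\frac{\sigma^2}{\mu}\epsilon^{-2/\alpha}+\frac{\kappa\sigma}{\sqrt\mu}\epsilon^{-(3-\alpha)/\alpha}+\kappa\epsilon^{-(2-\alpha)/\alpha}\big)$ |
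| This paper, $\beta$-Hölder noise | $\widetilde\Theta\big(\epsilon^{-\max\{2,\,4-\alpha-2\beta\}/\alpha}\big)$ |

## 2 Assumptions and Discussion

Write $\delta(x)=f(x)-f^*$ and $e_\xi(x)=\nabla f_\xi(x)-\nabla f(x)$. Fix $0<\epsilon<\Delta$ and a continuous function $\phi>0$ on $[\epsilon,\Delta]$. The letters $c,C$ denote positive universal constants.

**Assumption 1.** The function $f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz, and $\delta(x_0)\le\Delta$.

**Assumption 2 (KŁ).** $\|\nabla f(x)\|\ge\phi(\delta(x))$ whenever $\epsilon\le\delta(x)\le\delta(x_0)$.

**Assumption 3 (bounded variance).** $\mathbb E e_\xi(x)=0$ and $\mathbb E\|e_\xi(x)\|^2\le\sigma^2$ for all $x$, with $\sigma>0$.

**Assumption 4 (average smoothness).** $\mathbb E\|e_\xi(x)-e_\xi(y)\|^2\le\mathcal L^2\|x-y\|^2$ for all $x,y$, with $\mathcal L>0$.

These are the assumptions of [1, Theorem 2], except that $\phi$ is general and the KŁ inequality is required only below the initial level. This relaxation matters: for $\alpha<2$, a globally smooth and globally $\alpha$-PŁ function is constant [5, Theorem 2.1].

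A *query* evaluates one sample at one point. As in [1], sample complexity counts queries.

**The complexity measure.** For $h>0$, define two measures on $[\epsilon,\Delta]$:
$$\lambda(dt)=\frac{L\,dt}{\phi(t)^2},\qquad \tau_h(dt)=\frac{dt}{\phi(t)\max\{h,\phi(t)/L\}}\le\lambda(dt).$$
Starting from $\Delta$, cut $[\epsilon,\Delta]$ into closed intervals of $\tau_h$-mass one, the last possibly lighter. Call them *$h$-cells*, and put $\phi_I=\min_I\phi$. With $r=\sigma/\mathcal L$, set
$$\mathsf P(h)=\sum_{h\text{-cells }I}\frac1{\phi_I^2},\qquad \mathsf N=1+\lambda([\epsilon,\Delta])+\sigma^2\,\mathsf P(r). \tag{2}$$

The measure $\lambda$ counts gradient steps. A gradient estimate can be carried over distance $r$, or one step if that is longer, for about the cost of computing it. Each $r$-cell is therefore paid for once, at the precision required by its flattest level.

**Proposition 1.** *If $\phi$ is nondecreasing, then $\mathsf P(h)\asymp\phi(\epsilon)^{-2}+\int\phi^{-2}d\tau_h$. Consequently,*
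$$\mathsf N\asymp1+\frac{\sigma^2}{\phi(\epsilon)^2}+\int_\epsilon^\Delta\Big(\frac L{\phi^2}+\min\Big\{\frac{\mathcal L\sigma}{\phi^3},\frac{L\sigma^2}{\phi^4}\Big\}\Big)dt.$$

Nonmonotone $\phi$ describe landscapes with plateaus. For them no formula of this kind holds (Appendix A).

## 3 Optimal Variance Reduction

### 3.1 VRM: variance reduction with memory

The *median* of $2q-1$ vectors is the one among them that is the center of the smallest ball containing $q$ of them. Define
$$u(n)=100\sigma/\sqrt n,\qquad b(n)=u(n)\,r+u(n)^2/L.$$

**Round$(x,n)$**

1. Initialize $2q-1$ estimators, each as the mean of $n$ fresh stochastic gradients at $x$.
2. Repeat at most $n$ times:
   - Let $g$ be the median. If $\|g\|\le u(n)$, return $x$ and report *failure* (a stall).
   - Set $x^+=x-g/(2L)$ and $\ell=\|x^+-x\|$.
   - If the steps of this round have total length at least $r$, return $x^+$ and report *success*.
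   - Add to each estimator the mean of $\nabla f_\xi(x^+)-\nabla f_\xi(x)$ over its own $\lceil n\ell/r\rceil$ fresh samples. Set $x\leftarrow x^+$.
3. Return $x$ and report *failure* (a timeout).

**Algorithm 1: VRM$(x_0,N,q)$**

1. Set $x_1=x_0$ and $n_1=N$.
2. For $j=1,2,\dots$, let $x_{j+1}=\text{Round}(x_j,n_j)$. Give the round weight $w_j=1$ if it succeeds and $w_j=n_j$ if it fails. Leave the loop once $w_1+\dots+w_j\ge N$. Otherwise set
$$n_{j+1}=\Big\lceil 2n_j\mathbf 1[\text{round }j\text{ failed}]+\frac16\sum_{i\le j}\frac{n_i}{(j+1-i)^{3/2}}\Big\rceil. \tag{3}$$
3. Draw $m$ uniformly from $\{1,\dots,N\}$. Return $\hat x=x_{j+1}$ for the first $j$ with $w_1+\dots+w_j\ge m$.

The recursive estimator is that of SARAH and SPIDER [9, 10], and the median is from [11]. Tightening the accuracy after a failure is standard in adaptive stochastic methods [12, 13].

The new element is the slowly decaying sum in (3). It costs only a constant factor. It also keeps the possible damage of a round small compared with the progress already made, which removes the need for a union bound over rounds.

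### 3.2 Sample complexity of VRM

**Theorem 1.** *There is a universal $q_0$ such that, under Assumptions 1, 3 and 4, the following hold for all integers $N\ge1$ and $q\ge q_0$.*

*(i) VRM makes at most $80qN$ queries.*

*(ii) $\mathbb P(\delta(\hat x)>\delta(x_0))\le C2^{-q}$ and $\mathbb E(\delta(\hat x)-\delta(x_0))_+\le C2^{-q}(\delta(x_0)+b(N))$.*

*(iii) For every $(\phi,\epsilon)$ satisfying Assumption 2,*
$$\mathbb P(\delta(\hat x)>\epsilon)\le C\big(2^{-q}+\mathsf N/N\big).$$

Thus $\mathcal O(\mathsf N)$ queries give success probability $0.9$. The only problem parameters that VRM uses are $L$, $\mathcal L$ and $\sigma$. By (ii) and (iii), $\mathcal O(\log(1/\zeta))$ consecutive runs with $q=\mathcal O(\log(1/\zeta))$ reduce the failure probability to $\zeta\le1/2$.

### 3.3 Tightness of Theorem 1

In the lower bound, an algorithm may adaptively query any old or new sample at any point. It receives both $f_\xi(x)$ and $\nabla f_\xi(x)$.

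**Theorem 2.** *There are universal $c_0,c>0$ with the following property. Let $\phi(0)=0$, let $\phi>0$ on $(0,\infty)$, and let $\phi^2$ be $c_0L$-Lipschitz. In every sufficiently large dimension, each randomized algorithm making at most $c\mathsf N$ queries has $\mathbb P(\delta(\hat x)>\epsilon)\ge3/4$ on some instance of (1) satisfying Assumptions 1–4. The instance satisfies the KŁ inequality on all of $\mathbb R^d$.*

Along a gradient flow line of an $L$-smooth function, $\|\nabla f\|^2$ is a $2L$-Lipschitz function of $f$. The hypothesis strengthens this constraint by a constant factor. For $2$-PŁ functions it says that $L/\mu$ exceeds a universal constant.

**Corollary 1.** *Let Assumptions 1, 3 and 4 hold, and let $f$ be $\alpha$-PŁ on $\{f\le f(x_0)\}$ with $\alpha\in[1,2)$. Given $\alpha,\mu,\Delta$, restarted VRM achieves $\mathbb E\delta(\hat x)\le\epsilon$ with $\mathcal O_\alpha(\mathsf N_\alpha(\epsilon))$ queries, where*
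$$\mathsf N_\alpha(\epsilon)=\frac{\sigma^2}{\mu}\epsilon^{-\frac2\alpha}+\frac L\mu\epsilon^{-\frac{2-\alpha}\alpha}+\min\Big\{\frac{\mathcal L\sigma}{\mu^{3/2}}\epsilon^{-\frac{3-\alpha}\alpha},\frac{L\sigma^2}{\mu^2}\epsilon^{-\frac{4-\alpha}\alpha}\Big\}.$$
*If $4\epsilon\le\Delta$ and $16\mu\epsilon^{(2-\alpha)/\alpha}\le c_0L$, then $\Omega(\mathsf N_\alpha(\epsilon))$ queries are necessary.*

For $\alpha>1$, the condition number disappears from the leading term of PAGER's bound. For $\alpha=1$, the coefficient $\sigma^2/\mu+\kappa^2$ of $\epsilon^{-2}$ becomes $\sigma^2/\mu+\kappa\sigma/\sqrt\mu$.

## 4 Beyond Average Smoothness

**Assumption 5.** $\mathbb E\|e_\xi(x)-e_\xi(y)\|^2\le\omega(\|x-y\|)^2$ for all $x,y$. Here $\omega$ is concave and nondecreasing, $\omega(0)=0$, and $\omega(r)=\sigma$ for some $r>0$.

All length scales up to $r$ now compete. Define
$$\mathsf N_\omega=1+\lambda([\epsilon,\Delta])+\sup_{0<h\le r}\omega(h)^2\,\mathsf P(h).$$

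**Theorem 3.** *Let Assumptions 1–3 and 5 hold. There is a method that, given $L,\sigma,\omega,\zeta$ and any $N\ge\mathsf N_\omega$, makes $\widetilde{\mathcal O}(N)$ queries and achieves $\delta(\hat x)\le\epsilon$ with probability at least $1-\zeta$. Here $\widetilde{\mathcal O}$ hides a fixed power of $\log(N+Lr/\sigma+2/\zeta)$. Conversely, Theorem 2 holds for this class with $\mathsf N_\omega$ in place of $\mathsf N$.*

**Corollary 2.** *For $\alpha$-PŁ objectives with $\alpha\in[1,2)$ and $\omega(h)=\mathcal Lh^\beta$, $\beta\in(0,1]$, the complexity at constant confidence is*
$$\widetilde\Theta\big(\epsilon^{-\max\{2,\,4-\alpha-2\beta\}/\alpha}\big)\qquad(\epsilon\to0).$$
*It equals $\widetilde\Theta(\epsilon^{-2/\alpha})$ exactly when $\beta\ge1-\alpha/2$.*

## 5 Conclusion

The quantity (2) is the dimension-free sample complexity of variance reduction under a KŁ inequality, and attaining it requires no knowledge of the KŁ function. We have counted queries only and have not optimized the number of sequential steps. The results do not address finite sums or noise whose variance grows with the objective gap. We do not know whether the logarithms in Theorem 3 are necessary.

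# Appendix

## A Example

Take $L=\mathcal L=1$, a large integer $\sigma=m$, $\epsilon=1/c_0$ and $\Delta=4m^2/c_0$. Let
$$\phi(t)^2=\min\{c_0t,\ 1,\ u^2+c_0\operatorname{dist}(t,\mathcal T)\},$$
where $\mathcal T$ is an arithmetic progression of $m$ levels starting at $2/c_0$. Then $\tau_r(dt)=dt/(m\phi)$, and each of the $m$ dips has mass at most $4/(c_0m)$.

With spacing $2/c_0$, the dips occupy $\mathcal O(1)$ cells, so $\mathsf N\asymp m^2/u^2$ as $u\to0$. With spacing $3m/c_0$, they occupy $\Theta(m)$ cells, so $\mathsf N\asymp m^3/u^2$. Theorems 1 and 2 apply to both profiles. Yet the profiles agree at $\epsilon$ and $\Delta$ and give the same value to every integral $\int_\epsilon^\Delta G(\phi(t))\,dt$.

## B Proofs for Sections 2 and 3

### B.1 Proof of Proposition 1

Every cell satisfies $\phi_I^{-2}\ge\int_I\phi^{-2}d\tau_h$, and the last one contributes $\phi(\epsilon)^{-2}$. Conversely, if the cell $I'$ just below $I$ has mass one, then $\phi_I^{-2}\le\int_{I'}\phi^{-2}d\tau_h$. At most two cells remain, and each contributes at most $\phi(\epsilon)^{-2}$. ∎

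### B.2 Proof of Theorem 1

Write $\eta=2^{-q}$, $\delta_j=\delta(x_j)$, $u_j=u(n_j)$ and $b_j=b(n_j)$. Let $\mathcal F_j$ be the history through round $j$. All sums run over executed rounds.

Let $E_j$ be the largest error $\|g-\nabla f(x)\|$ of a median in round $j$, and put $Z_j=8E_j/u_j$. The round is *good* if $Z_j\le1$ and *bad* otherwise. Set $X_j=b_jZ_j^2\mathbf 1[Z_j>1]$.

**Lemma 1.** *Conditionally on $\mathcal F_{j-1}$, we have $\mathbb P(Z_j>1)\le\eta$, $\mathbb EX_j\le3\eta b_j$ and $\mathbb EX_j^2\le3\eta b_j^2$.*

*Proof.* Drop the index $j$. The error of each estimator is a martingale. Initialization contributes variance at most $\sigma^2/n$, and an update contributes at most $\sigma^2\ell/(rn)$. The steps followed by updates have total length below $r$. Hence the running sum $v$ of these bounds stays below $2\sigma^2/n$.

For each estimator, $\|\text{error}\|^2+2\sigma^2/n-v$ is a nonnegative supermartingale starting at $2\sigma^2/n$. Stop it when the error first exceeds $z$. The estimators use conditionally independent samples, so a product of $q$ such processes is again a supermartingale. Thus $q$ specified estimators all exceed $z$ at some time with probability at most $(2\sigma^2/(nz^2))^q$. There are at most $4^q$ such sets of estimators.

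If $q$ estimators have error at most $z$, the median's ball has radius at most $2z$ and contains one of them. The median then has error at most $3z$. Taking $z=su/24$ gives $\mathbb P(Z>s)\le(2s^2)^{-q}$. For $q\ge3$, integration yields $\mathbb E[Z^4\mathbf 1_{Z>1}]\le3\eta$, and the claims follow. ∎

Call a step $x^+=x-g/(2L)$ *accurate* if $\|g-\nabla f(x)\|\le\|g\|/8$. All steps of a good round are accurate.

**Lemma 2.** *Along an accurate step of length $\ell$, $f$ decreases at rate at least $\frac38\|g\|$ per unit length. Under Assumption 2, while the level $\delta$ lies in $[\epsilon,\delta(x_0)]$, it sweeps $\lambda$-mass at rate at least $3/(64\ell)$ and $\tau_h$-mass at rate at least $3/(64\max\{h,\ell\})$.*

*Proof.* On the segment, $\|\nabla f-g\|\le\frac58\|g\|$. This gives the rate of decrease, and also $\phi(\delta)\le\|\nabla f\|\le2\|g\|=4L\ell$. Substitute these bounds into the two densities. ∎

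A successful round has length at least $\max\{r,u_j/(2L)\}\ge(r+u_j/L)/3$. If it is good, each half of its path therefore lowers $f$ by at least $b_j/16$.

In any round, a step raises $f$ by at most $\ell(E_j-\|g\|/2)$. All steps but the last contribute at most $E_jr$ in total, and the last contributes at most $E_j^2/(4L)$. So a bad round raises $f$ by at most $X_j$, and it has $X_j\ge b_j$. In every case,
$$\delta_{j+1}\le\delta_j-\tfrac18b_j\mathbf 1[\text{round }j\text{ succeeds}]+2X_j. \tag{4}$$

Fix a round $i$. For $j\ge i$, let $U_j=b_i+\dots+b_j$, and let $S_j$ be the same sum restricted to successes. By (3), $b_{k+1}\le6b_k$ always, and $b_{k+1}\le b_k/\sqrt2$ after a failure. Summing over runs of failures gives
$$U_j\le22S_j\quad\text{if round }i\text{ succeeds}. \tag{5}$$

**Lemma 3 (no return).** *Suppose round $i$ succeeds. Given $\mathcal F_i$, with probability at least $1-C\eta$, we have $\delta_j\le\delta_{i+1}+b_i/16$ for all $j>i$.*

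*Proof.* We first prove the pathwise bound
$$\sum_{k>i}(b_k/U_k)^2\le C. \tag{6}$$
Note that $n\le An'$ with $A\ge1$ implies $b(n')\le Ab(n)$. Let $h=k-i$. By (3),
$$n_i+\dots+n_{k-1}\le6h^{3/2}n_k.$$
At least half of these $h$ terms are at most $12\sqrt h\,n_k$, so $b_k/U_k\le24/\sqrt h$. The same inequality gives $b_k\le6h^{3/2}b_i$, so $U_k\le7h^{5/2}b_i$.

Since $b_k/U_k\le\log(U_k/U_{k-1})$, the terms of (6) with $2^m\le h<2^{m+1}$ sum to at most $24\cdot2^{-m/2}\log(7\cdot2^{5(m+1)/2})$. Summing over $m$ proves (6).

Now consider the martingale
$$M_j=\sum_{k=i+1}^j\frac{X_k-\mathbb E[X_k\mid\mathcal F_{k-1}]}{U_k}.$$
By Lemma 1 and (6), its second moment is at most $C\eta$. Summation by parts gives
$$\sum_{k=i+1}^jX_k\le\big(3\eta+2\max_l|M_l|\big)U_j.$$
For $q_0$ large, Doob's inequality shows that the factor in parentheses is at most $1/704$ with probability at least $1-C\eta$. On this event, (4) and (5) give
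$$\delta_{j+1}\le\delta_{i+1}-\tfrac18(S_j-b_i)+\tfrac1{16}S_j\le\delta_{i+1}+\tfrac1{16}b_i.\qquad∎$$

**Proof of (i).** A round uses at most $5n_j$ queries per estimator. The weights of all rounds but the last sum to less than $N$. Since $\sum_{h\ge1}h^{-3/2}<3$, (3) gives $\sum n_j\le N+3N+\frac12\sum n_j$. Hence $\sum n_j\le8N$, which proves (i).

**Proof of (ii).** If round 1 fails, the algorithm stops. If it is a good success, Lemma 3 applies with $\delta_2+b_1/16\le\delta_1$. Therefore
$$\mathbb P(\delta_j\le\delta_1\text{ for all }j)\ge1-C\eta. \tag{7}$$
Next, (4), (5) and $\delta\ge0$ give $\sum b_j\le b_1+176\delta_1+352\sum X_j$. Lemma 1 gives $\mathbb E\sum X_j\le3\eta\,\mathbb E\sum b_j<\infty$. For $q_0$ large, these imply $\mathbb E\sum X_j\le C\eta(b_1+\delta_1)$. Finally, $\delta(\hat x)-\delta_1\le2\sum X_j$ by (4).

**Proof of (iii).** Split each $r$-cell into 50 closed subcells of equal $\tau_r$-mass. For a subcell $S$, put
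$$\operatorname{val}(S)=1+\lambda(S)+\sigma^2/\min_S\phi^2.$$
There are at most $1+\lambda([\epsilon,\Delta])$ cells, so $\sum_S\operatorname{val}(S)\le C\mathsf N$.

Call round $j$ *relevant* if it is good and $\epsilon<\delta_{j+1}\le\delta_j\le\delta_1$. It *meets* $S$ if $[\delta_{j+1},\delta_j]$ intersects $S$. Every relevant round satisfies
$$w_j\le C\sum_{S\text{ met by }j}\operatorname{val}(S). \tag{8}$$
For a success this is immediate. For a stall it follows from $\phi(\delta_{j+1})\le9u_j/8$. For a timeout it holds because each of the $n_j$ steps sweeps $\lambda$-mass at least $3/64$.

Cut the sequence of rounds into *blocks* after each success. A block *marks* $S$ if it ends with a success, contains a relevant round meeting $S$, and has no bad round after that one.

Suppose a block ending with round $i$ marks $S$. Then round $i$ is good and $\delta_i\le\min\{\max S,\delta_1\}$. Its path is at least as long as $r$ and as each of its steps. If the levels on the first half of the path stayed in $S$, Lemma 2 would give $\tau_r(S)\ge3/128>1/50$. So the midpoint lies below $S$, and hence
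$$\delta_{i+1}+b_i/16<\min S.$$
By Lemma 3, with conditional probability at least $1/2$, no later round meets $S$. Each subcell is therefore marked at most twice in expectation.

We now bound the relevant weight in a block. Batch sizes at least double within it, so its relevant failures weigh at most $2n_j$, where $j$ is the last of them. There are three possibilities.

- A bad round follows $j$ in the block. That round has batch size at least $2n_j$.
- No bad round follows, and the block ends with a success. Then it marks every subcell met by $j$.
- The block is the final one and has no success. Then $2n_j\le C\mathsf N$ by (8).

A relevant success has weight one and also marks the subcells it meets. Using (8), Lemma 1 and $\sum n_j\le8N$, we obtain
$$\mathbb E\sum_{j\text{ relevant or bad}}w_j\le C\mathsf N+2\,\mathbb E\sum_{j\text{ bad}}n_j\le C\mathsf N+16\eta N.$$
Round $j$ is selected for output with probability at most $w_j/N$. On the event in (7), $\delta(\hat x)>\epsilon$ forces the selected round to be relevant or bad. This proves (iii). ∎

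### B.3 Proof of Theorem 2

We smooth a maximum of functions, as in [11, 14], and regularize distances in the manner of [15]. Bernoulli masking and random rotation are from [3]. The new task is to follow an arbitrary profile at every point while switching on each hidden direction slowly enough for Assumption 4.

The construction produces universal constants $C_1,L_0\ge1$. Set
$$M=15C_1,\qquad B=20M,\qquad\gamma=1/(4B^2),\qquad c_0=\gamma/L_0.$$
Rescaling $x$ leaves $\mathsf N$ unchanged, so assume $L=L_0$ and $x_0=0$. Extend $\phi$ by zero to negative arguments. Then $\phi^2$ is $\gamma$-Lipschitz on $\mathbb R$.

#### Step 1: choosing the hard levels

Call levels $\Delta\ge t_1>\dots>t_T>\epsilon$, with $u_j=\phi(t_j)$, *$r$-separated* if for all $j\ge2$,
$$t_{j-1}-t_j\ge B^2\max\{u_{j-1},u_j\}^2,\qquad\int_{t_j}^{t_{j-1}}\frac{dt}{\max\{\phi(t),u_j\}}\ge Br. \tag{9}$$

**Lemma 4.** *There is a $0$-separated sequence with $T\ge c(1+\lambda([\epsilon,\Delta]))$. There is an $r$-separated sequence with $\sum_ju_j^{-2}\ge c\,\mathsf P(r)$.*

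*Proof.* Let $k=\lceil2L_0B^2\rceil$. If the first inequality in (9) fails, then $\phi^2\ge\frac34\max\{u_{j-1},u_j\}^2$ between the two levels, so their $\lambda$-distance is below $k$. Levels at $\lambda$-spacing $k$ therefore prove the first claim.

Call an $r$-cell $I$ *dominant* if $\phi_{I'}\ge\phi_I/2$ for all cells $I'$ at most $k$ positions above it. From each other cell, point to a cell that violates this condition. Following pointers leads to a dominant cell. At most $sk$ cells reach a given dominant $I$ in exactly $s\ge1$ moves, and each contributes at most $4^{-s}\phi_I^{-2}$ to $\mathsf P(r)$. So dominant cells carry at least a $1/(k+1)$ fraction of $\mathsf P(r)$.

Keep the dominant cells in the heaviest residue class of positions modulo $k+1$. In each, choose $t_j>\epsilon$ with $u_j\le2\phi_I$. For $j\ge2$, the $k$ cells above that of $t_j$ lie in $[t_j,t_{j-1}]$, have mass one, and satisfy $\phi\ge u_j/4$. Hence the $\lambda$-distance is at least $k$, and the integral in (9) is at least $kr/4\ge Br$. ∎

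Fix either sequence. For the first one, set $r=0$ in the construction below. Put $\rho_j=Mu_j$, $R_j=r+\rho_j$, $t_{T+1}=0$ and $u_{T+1}=u_T$. From (9) and $u_T^2\le\gamma t_T$,
$$t_j-t_{j+1}\ge400\rho_j^2\qquad(1\le j\le T). \tag{10}$$
Choose $0<\theta\le\min_j\rho_j$ with $t_T-3u_T\theta>\epsilon$. On $\mathbb R^T$, define
$$\Sigma_j=\{z:|z_i|<\theta\text{ for all }i\ge j\},\qquad\nu_j(z)=\operatorname{dist}(z,\Sigma_j)=\Big(\sum_{i\ge j}(|z_i|-\theta)_+^2\Big)^{1/2}.$$
A function is *$j$-blind* if its restriction to $\Sigma_j$ does not depend on $z_j,\dots,z_T$.

#### Step 2: a smooth chain

For a finite $F$ with $F+\frac12\|\cdot\|^2$ convex, let $\mathcal MF(z)=\min_y\{F(y)+\|z-y\|^2\}$. We use two facts.

First, $\mathcal MF$ is 2-smooth, and $\nabla\mathcal MF(z)=2(z-y)\in\partial F(y)$ at the unique minimizer $y$. Indeed, $\mathcal MF(z)=\|z\|^2-\Phi^*(2z)$, where $\Phi=F+\|\cdot\|^2$ is 1-strongly convex.

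Second, $\mathcal M$ preserves $j$-blindness. For $z\in\Sigma_j$, minimize over $y_{<j}$ with $y_{\ge j}=z_{\ge j}$. This gives a local, hence global, minimizer, whose value does not depend on $z_{\ge j}$.

Let $\psi_j(t)=M\max\{\phi(t),u_{j+1}\}$. Define $h_j=t_j$ on $(-\infty,\theta]$. On $[\theta,\infty)$, let $h_j$ be the inverse of
$$t\mapsto\theta+\int_t^{t_j}\frac{ds}{\min\{\sqrt{2(t_j-s)},\ \psi_j(s)\}}.$$
Then $h_j$ decreases to $-\infty$. Since $(h_j')^2$ is a 2-Lipschitz function of $h_j$, the derivative $h_j'$ is 1-Lipschitz. Since $\psi_j^2$ is 1-Lipschitz, the square root attains the minimum exactly on an initial interval. So at every $s$,
$$|h_j'(s)|=(s-\theta)_+\quad\text{or}\quad|h_j'(s)|=\psi_j(h_j(s)). \tag{11}$$

Define
$$g_j(y)=h_j(y_j)-\tfrac12\sum_{i>j}(y_i-\theta)_+^2,\qquad F(y)=\tfrac12\sum_i(-y_i-\theta)_+^2+\max\{0,g_1(y),\dots,g_T(y)\},$$
and $f_0=\mathcal MF$. The function $f_0$ is nonnegative and $j$-blind for every $j$. Moreover,
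$$t_j-\tfrac12\nu_j(y)^2\le g_j(y)\le t_j,\qquad f_0(z)\ge t_j-\nu_j(z)^2. \tag{12}$$
The last bound uses $\frac12\nu_j(y)^2\le\nu_j(z)^2+\|z-y\|^2$.

Fix $z$, let $y$ be its minimizer, and put $G=\|\nabla f_0(z)\|=2\|z-y\|$. An index $k$ is *active* if $g_k(y)$ attains the maximum in $F$. There are weights $\pi_k\ge0$ on active indices, summing to one if the maximum is positive, such that
$$-\partial_if_0(z)=(-y_i-\theta)_++\pi_i|h_i'(y_i)|+(y_i-\theta)_+\sum_{k<i}\pi_k\ \ge0. \tag{13}$$

**Lemma 5.** *One of the following holds:*

- *(o) the maximum in $F(y)$ is zero;*
- *(a) some active $k$ has $\nu_{k+1}(y)\le2G$ and $\psi_k(h_k(y_k))\le2G$;*
- *(b) some active $k$ has $\nu_k(y)\le2G$.*

*Correspondingly, $f_0(z)$ is within $2G^2$ of $0$, $h_k(y_k)$ or $t_k$.*

*Proof.* If (o) fails, take the first $k$ with $\pi_1+\dots+\pi_k\ge1/2$. By (13), $|\partial_if_0|\ge\frac12(|y_i|-\theta)_+$ for $i>k$, so $\nu_{k+1}(y)\le2G$. If a later index is active, it satisfies (b). Otherwise $\pi_k>1/2$, and (11) and (13) give (a) or (b) for $k$.

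By (13), the first sum in $F(y)$ is at most $G^2/2$. So $f_0(z)$ exceeds the maximum by between $0$ and $3G^2/4$. In cases (a) and (b), $h_k(y_k)$ and $t_k$, respectively, exceed the maximum by between $0$ and $2G^2$. ∎

#### Step 3: hints that switch on slowly

The function $f_0$ has flat spots at the levels $t_j$. We add a small slope there, which points along the next coordinate.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[4,\infty)$. If $p\ge0$ is 2-smooth, then $\|\nabla p\|^2\le4p$. Hence $\chi(p/R^2)$ is $C/R$-Lipschitz and $C/R^2$-smooth.

For $j\ge2$, let $d_j=\min_{i<j}(\nu_i-2R_i)_+$. This is the distance to a set, so $\|\cdot\|^2-d_j^2$ is convex. The function $\tilde d_j=-\mathcal M(-d_j^2/2)$ is therefore 2-smooth. It lies between $d_j^2/2$ and $d_j^2$, and it is $l$-blind for every $l$.

Set $a_1=1$ and $a_j=1-\chi(\tilde d_j/R_j^2)$. Then $a_j=0$ where $d_j\le R_j$, and $a_j=1$ where $d_j\ge3R_j$. For $R\in\{\rho_j,R_j\}$, define
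$$H_j^R(z)=-3u_j\,z_j\,a_j(z)\,\chi(\nu_j(z)^2/R^2).$$
On its support, $\nu_j\le2R$ and $\nu_i\ge2R_i+R_j$ for all $i<j$. Supports with different $j$ are thus disjoint. Since $|z_j|\le3R$ on the support, the product rule gives a universal $C_1$ with
$$|H_j^R|\le C_1u_jR,\qquad\|\nabla H_j^R\|\le C_1u_j,\qquad\operatorname{Lip}(\nabla H_j^R)\le C_1u_j/R. \tag{14}$$
Let $\bar f=f_0+\sum_jH_j^{\rho_j}$. It is 3-smooth.

Say that $z$ is *at gate $j$* if (b) holds with $k=j$ and $G\le\rho_j/3$.

**Lemma 6.** *If $z$ is at gate $j$, then $H_j^{\rho_j}=-3u_jz_j$ near $z$. Conversely, if $z\in\operatorname{supp}H_j^{\rho_j}$ and $G\le\rho_j/3$, then $z$ is at gate $j$.*

*Proof.* In both parts, $\|z-y\|\le\rho_j/6$.

Let $z$ be at gate $j$. Then $\nu_j(z)\le5G/2<\rho_j$, so it remains to show that $a_j=1$ near $z$ when $j\ge2$. For $i<j$ we have $g_i(y)\le g_j(y)\le t_j$. By (9) and (12),
$$\nu_i(y)\ge20\max\{\rho_i,\rho_j\}.$$
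Also $h_{j-1}(y_{j-1})\le t_j+2G^2\le t_j+\rho_j^2$. By (9),
$$\nu_i(y)\ge y_{j-1}-\theta\ge\int_{t_j+\rho_j^2}^{t_{j-1}}\frac{dt}{\psi_{j-1}(t)}\ge20r-\rho_j.$$
Averaging the two bounds gives $\nu_i(y)\ge9\max\{R_i,R_j\}$. Hence $d_j(z)\ge6R_j$, as required.

For the converse, $\nu_j(y)\le3\rho_j$, so by (10) and (12),
$$t_j\ge h_j(y_j)\ge g_j(y)\ge t_j-5\rho_j^2>t_{j+1}.$$
Thus (o) fails and no index above $j$ is active. If $j\ge2$, then $\nu_{j-1}(y)\ge5\rho_j/6>2G$. This excludes (b) for $k<j$ and (a) for $k<j-1$. Case (a) with $k=j-1$ fails because $\psi_{j-1}\ge\rho_j$. Case (a) with $k=j$ fails because $\psi_j(h_j(y_j))\ge\rho_j\sqrt{1-5\gamma M^2}>2G$. Only (b) with $k=j$ remains. ∎

**Lemma 7.** *We have $\min\bar f=0$ and $\bar f(0)\le\Delta$, and $\bar f>\epsilon$ on $\Sigma_T$. For some finite $R'$ and all $z$,*
$$\|\nabla\bar f(z)\|\ge2\phi(\bar f(z)),\qquad\langle\nabla\bar f(z),z\rangle\ge-\big(R'+\|z\|/4\big)\|\nabla\bar f(z)\|. \tag{15}$$

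*Proof.* On the support of $H_j^{\rho_j}$, (12) and (14) give $\bar f\ge t_j-5\rho_j^2>t_{j+1}$. Off these supports, $\bar f=f_0\ge0$. The function vanishes at $z^*=(s,\dots,s)$ for large $s$, and $\bar f(0)\le F(0)=t_1$. On $\Sigma_T$, either $z$ lies in a support with $j<T$ and $\bar f>t_T$, or $\bar f\ge t_T-3u_T\theta>\epsilon$.

Suppose $z$ is at gate $j$. By Lemma 6 and (13), $\nabla\bar f$ has nonpositive entries and $\partial_j\bar f\le-3u_j$. Also $|\bar f-t_j|\le2G^2+6u_j\rho_j\le2\rho_j^2$, so $\phi(\bar f)^2\le2u_j^2$. The first inequality in (15) follows.

Suppose $z$ is at no gate. By Lemma 6 and (14),
$$\|\nabla\bar f-\nabla f_0\|\le G/5,\qquad|\bar f-f_0|\le G^2.$$
Lemma 5 provides a level $t$ with $|f_0-t|\le2G^2$ and $\phi(t)\le3G/M$. Therefore
$$\phi(\bar f)^2\le(9/M^2+3\gamma)G^2\le(2G/5)^2,$$
while $\|\nabla\bar f\|\ge4G/5$.

For the second inequality, suppose $\partial_if_0(z)\ne0$. By (13), either $y_i<-\theta$ or $g_k(y)\ge0$ for some $k\le i$. In both cases $z_i\le y_i$ is bounded above independently of $z$. At gate $j$ we also have $z_j\le2\rho_j$. At a gate, then, $\nabla\bar f$ has nonpositive entries supported on coordinates that are bounded above, and the claim follows. Elsewhere the same is true of $\nabla f_0$, and the remainder has norm at most $G/5\le\|\nabla\bar f\|/4$. ∎

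#### Step 4: the stochastic instance

Let $\xi=(\xi_1,\dots,\xi_T)$ have independent Bernoulli$(p_j)$ entries, and put
$$\bar f_\xi=\bar f+\sum_j(\xi_j/p_j-1)H_j^{R_j}.$$
Take $\bar R>\max\{4R',\|z^*\|,\sqrt\epsilon,R_1,\dots,R_T\}$. For $V=(v_1,\dots,v_T)\in\mathbb R^{d\times T}$ with orthonormal columns, define
$$f_\xi(x)=\chi\Big(\frac{\|x\|^2}{4\bar R^2}\Big)\bar f_\xi(V^\top x)+A(\|x\|-\bar R)_+^2.$$

*Smoothness and values.* The function $\bar f$ is 3-smooth with minimum zero at $z^*$. So, for a universal $A\ge1$, the first term of $f=\mathbb Ef_\xi$ is at most $A\bar R^2$, is $A\bar R$-Lipschitz and is $A$-smooth. Hence $f$ is $L_0$-smooth with $L_0=3A$. We have $f^*=0$ and $f(0)\le\Delta$. Moreover,
$$f(x)>\epsilon\quad\text{if }\|x\|\ge2\bar R\text{ or }|\langle v_T,x\rangle|<\theta. \tag{16}$$

*KŁ inequality.* Let $s=(\|x\|-\bar R)_+$. If $\|x\|\ge2\bar R$, then $\|\nabla f\|\ge As$ and $f\le2As^2$, so $\phi(f)^2\le\gamma f\le\|\nabla f\|^2$. If $\|x\|<2\bar R$, then (15) shows that the gradients of the two terms, when both are nonzero, have cosine at least $-1/2$. Hence
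$$\|\nabla f\|^2\ge\tfrac12\|\nabla\bar f\|^2+2A^2s^2\ge\phi(\bar f)^2+\gamma As^2\ge\phi(f)^2.$$

*Noise.* The functions $\chi(\|x\|^2/4\bar R^2)H_j^{R_j}(V^\top x)$ have disjoint supports. By (14), they are $C_2u_j$-Lipschitz and $C_2u_j/R_j$-smooth for a universal $C_2$. For the $0$-separated sequence take $p_j=1$, so that there is no noise. For the other sequence take
$$1/p_j=1+\sigma^2/(2C_2^2u_j^2).$$
At most one index contributes to $e_\xi(x)$, which gives Assumption 3. At most two contribute to $e_\xi(x)-e_\xi(x')$, and $R_j\ge r$, which gives Assumption 4.

By Lemma 4, one of the two instances satisfies $\sum_j1/p_j\ge c\mathsf N$. Fix that instance.

#### Step 5: counting queries

On $\Sigma_j$, the terms $H_i^R$ with $i>j$ vanish, those with $i<j$ do not depend on $z_{\ge j}$, and $H_j^{\rho_j}=H_j^{R_j}=-3u_jz_ja_j$. So on $\Sigma_j$, the function $\bar f_\xi$ does not depend on $z_{>j}$. If $\xi_j=0$, the two $j$-th terms cancel, and it does not depend on $z_j$ either.

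Let $V$ be uniformly random, and consider an algorithm making $Q\le\frac18\sum_j1/p_j$ queries. Simulate it with a counter $j$, initially 1. On a query $(x,\xi)$, increase $j$ by one if $j\le T$ and $\xi_j=1$. Then answer as if the columns $v_i$ with $i\ge j$ were zero. This answer involves only the $v_i$ and $\xi_i$ with $i<j$.

Call a point submitted at counter value $j$ *safe* if $\|x\|\ge4\bar R$ or $V^\top x\in\Sigma_j$. While all queries are safe, the simulated and real runs coincide.

In the simulation, the event that a given query is made at counter value $j$, and its point, are determined by $v_{<j}$, the samples and the algorithm's coins. Given these, each $v_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. By Chebyshev's inequality, some query or the output is unsafe with probability at most
$$\frac{16\bar R^2\,T(Q+1)}{\theta^2(d-T)},$$
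which is at most $1/8$ for large $d$.

The bit $\xi_j$ inspected by a query is either fresh or already known to be zero. Hence $\sum_{i<j}1/p_i$ grows by at most one per query in expectation. By Markov's inequality, the counter reaches $T+1$ with probability at most $1/8$.

With probability at least $3/4$, the real output therefore satisfies the condition in (16). Averaging over $V$ gives a fixed instance with this property. ∎

### B.4 Proof of Corollary 1

**Lower bound.** Apply Theorem 2 on $[2\epsilon,4\epsilon]$ with $\phi(t)=\sqrt{2\mu}\min\{t,4\epsilon\}^{1/\alpha}$. The expected gap exceeds $\frac34\cdot2\epsilon$, and Proposition 1 gives $\mathsf N\ge c\,\mathsf N_\alpha(\epsilon)$.

**Upper bound.** Since $\|\nabla f(x_0)\|^2\le2L\delta(x_0)$, we may decrease $\Delta$ so that $\phi(t)^2\le2Lt$ on $[0,\Delta]$. If then $\Delta\le\epsilon$, return $x_0$.

Otherwise let $\epsilon_k=2^k\epsilon$, and let $K$ be the largest integer with $\epsilon_K<\Delta$. For $k=K,\dots,0$, call VRM from the previous output with
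$$\mathcal L_k=\max\{\mathcal L,\ \sigma\phi(\epsilon_k)/\epsilon_k\},\qquad q_k=q'+2k,\qquad N_k=\lceil C_\alpha\mathsf N_\alpha(\epsilon_k)\rceil,$$
where $q'$ and $C_\alpha$ are large. By Proposition 1, the value of $\mathsf N$ for $(\epsilon_k,\mathcal L_k)$ is $\mathcal O_\alpha(\mathsf N_\alpha(\epsilon_k))$. Also $u(N_k)\le\phi(\epsilon_k)$, so $b(N_k)\le3\epsilon_k$. In Theorem 1, the factor $C2^{-q_k}$ is then at most $4^{-k}$, and the bound in (iii) is at most $1/8$.

Before call $k$, split the expected gap as $a+a'$, where $a$ is the contribution of the event that no earlier call increased $f$. By Theorem 1, the values after the call satisfy
$$a_{\rm new}\le\epsilon_k+a/8,\qquad a'_{\rm new}\le a'+4^{-k}(2a+a'+3\epsilon_k).$$
Inductively, $a\le4\epsilon_k$ before call $k$. Hence $a'_{\rm new}\le(1+4^{-k})a'+11\cdot2^{-k}\epsilon$, and the final expected gap is $\mathcal O(\epsilon)$.

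Finally, $\mathsf N_\alpha(\epsilon_k)\le2^{-k(2-\alpha)/\alpha}\mathsf N_\alpha(\epsilon)$, so $\sum_kq_kN_k=\mathcal O_\alpha(\mathsf N_\alpha(\epsilon))$. Rescaling $\epsilon$ by a constant completes the proof. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 3

**Lower bound.** Fix $h\le r$. Apply Theorem 2 with $\omega(h)/2$ in place of $\sigma$ and $\omega(h)/(2h)$ in place of $\mathcal L$. The root mean square noise increment is at most $\omega(h)\min\{1,\|x-y\|/h\}$. By concavity and monotonicity, this is at most $\omega(\|x-y\|)$. Choose $h$ attaining at least half of the supremum in $\mathsf N_\omega$.

**The method.** We use nested reference points, as in [16], and refine their estimates on demand. Consider thresholds $u=\sigma,\sigma/2,\dots,u_*$, where $u_*$ is the first one that is at most $\sigma/(2\sqrt N)$. Since $N\ge\sigma^2\mathsf P(r)$, we have $u_*\le\frac12\min_{[\epsilon,\Delta]}\phi$. Let $h_k=2^{-k}r$ for $0\le k\le K$, where $K$ is the first index with $h_K\le u_*/(2L)$.

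At scale $k$, place an iterate in bin $\lfloor s/h_k\rfloor$, where $s$ is the path length up to it. Let $z_k$ be the first iterate in the current bin at scale $k$. Every step will be longer than $h_K$, so $z_K$ is the current iterate $x$, and
$$\nabla f(x)=\nabla f(z_0)+\sum_{k=1}^K\big(\nabla f(z_k)-\nabla f(z_{k-1})\big).$$

Term $k$ depends only on the current bin at scale $k$. Its one-sample estimator has variance at most $\omega(2h_k)^2\le4\omega(h_k)^2$ for $k\ge1$, and at most $\sigma^2=\omega(h_0)^2$ for $k=0$. Let $Q=\widetilde{\mathcal O}(N)$ be the query budget. As in Lemma 1, a median of means estimates term $k$ within $u/(8(K+1))$, with failure probability at most $\zeta/Q$, using
$$\widetilde{\mathcal O}\big(1+\omega(h_k)^2/u^2\big)$$
queries. Store each estimate and reuse it for the same scale, bin and threshold.

At $x$, try the thresholds in decreasing order, letting $g$ be the sum of the corresponding estimates. At the first $u$ with $\|g\|>u$, move to $x-g/(2L)$. If no threshold is accepted, or the budget runs out, return $x$.

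**Analysis.** At most $Q$ estimates are formed, so all are within tolerance with probability at least $1-\zeta$. Work on this event. Every step is accurate, so $f$ decreases. Rejecting $u$ implies $\|\nabla f(x)\|\le9u/8$. Hence, while $\delta(x)>\epsilon$, some threshold is accepted, and every threshold tried is at least $\min\{\sigma,\frac49\phi(\delta(x))\}$.

Consider only iterates with $\delta>\epsilon$. A bin at scale $k$ costs $\widetilde{\mathcal O}(1+\omega(h_k)^2/\min\phi(\delta(x))^2)$, with the minimum taken over its iterates. Two iterates whose bin indices differ by at least two are joined by whole steps of total length above $h_k$. By Lemma 2, their levels are at $\tau_{h_k}$-distance at least $3/64$. So each $h_k$-cell contains levels from $\mathcal O(1)$ bins.

The total cost at scale $k$ is therefore
$$\widetilde{\mathcal O}\big(1+\lambda([\epsilon,\Delta])+\omega(h_k)^2\mathsf P(h_k)\big).$$
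Summing over $k$ gives $\widetilde{\mathcal O}(\mathsf N_\omega)$. With a suitable $Q=\widetilde{\mathcal O}(N)$, the method reaches level $\epsilon$ within its budget and never rises above it again. ∎

### C.2 Proof of Corollary 2

Fix all parameters except $\epsilon$. By Proposition 1, on both $[\epsilon,\Delta]$ and $[\epsilon,2\epsilon]$,
$$\mathsf P(h)\asymp\epsilon^{-2/\alpha}+\frac{\epsilon^{1-3/\alpha}}{\max\{h,\epsilon^{1/\alpha}\}}.$$
Up to constants, $h^{2\beta}\mathsf P(h)$ is largest at $h=r$ or at $h=\epsilon^{1/\alpha}$. Since $\alpha\ge1$, this gives
$$\mathsf N_\omega\asymp\epsilon^{-2/\alpha}+\epsilon^{-(4-\alpha-2\beta)/\alpha}.$$
Now apply Theorem 3. For the lower bound, use the interval $[\epsilon,2\epsilon]$ and hold $\phi$ constant above $2\epsilon$. Its square is then $c_0L$-Lipschitz for small $\epsilon$. ∎
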